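# GLIVENKO–CANTELLI THEOREMS AT THE CONVEX RATE WITHOUT CONVEXITY: AN APPLICATION OF MORSE THEORY

Claude

*Autonomous unpublished manuscript*

Consider the smoothly bounded subsets of the unit ball of $\mathbb R^d$ for which a linear function has, on average, at most $b$ local maxima and mountain passes on the affine sections of the boundary. Add their limits under set convergence. We show that, for $b$ large and $\epsilon$ small, this class has bracketing entropy of exact order $b^{(d+1)/2}\epsilon^{-(d-1)/2}$ with respect to volume. The exponent of $\epsilon$ is the one that Bronshtein found for convex sets. For iid samples with a bounded density, the empirical measures converge uniformly on the class at the optimal rate $b\,n^{-2/(d+1)}$ when $d\ge4$. The same holds up to a logarithm when $d=3$, and the class is Donsker when $d=2$.

Keywords: Glivenko–Cantelli theorem, bracketing entropy, set convergence, critical points, total curvature.

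## 1. Introduction and problem setting

Let $X_1,X_2,\dots$ be iid random vectors in $\mathbb R^d$, $d\ge2$, with distribution $P$, and let $P_n$ be the empirical measure of the first $n$ of them. For a class $\mathscr C$ of Borel sets, put

$$D_n(\mathscr C)=\sup_{C\in\mathscr C}|P_n(C)-P(C)|.$$

Ranga Rao [18] proved that $D_n\to0$ almost surely for the convex sets when $P$ has a density; see also [2]. Salinetti and Wets [19] explained results of this kind by a topological property of a class of continuity sets, namely compactness under the simultaneous convergence of the sets and of their complements.

Compactness gives no rate, and for convex sets much more is known. Those contained in a ball have entropy of order $\epsilon^{-(d-1)/2}$ [5,9]. For bounded densities, they form a Donsker class in the plane [4], and $D_n$ has worst-case order $n^{-2/(d+1)}$ when $d\ge4$ [13,15,20]. We ask whether these sharp results also have a topological explanation.

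The known proofs of such entropy bounds rely on a parametrization of the boundary. They use convexity, charts with two controlled derivatives [3,9], or, for plane curves of bounded turn, arc length (cf. [14]). A different tradition, going back to Davenport [8] and Vitushkin (see [21]), only counts the connected components of affine sections. It bounds the number of small cubes that meet the boundary. This suffices for uniform convergence, but it leads to the exponent $d-1$ in place of $(d-1)/2$. A qualitative theorem for sets of positive reach is in [7].

We count critical points instead of components. The *Morse number* of a smooth body is the mean number of local maxima and mountain passes of linear functions on the affine sections of its boundary. Let $\mathscr C_b$ consist of the smooth bodies in the unit ball with Morse number at most $b$, together with their two-sided limits. Our main result, theorem 3.6, says that the logarithm of the number of brackets of volume $\epsilon$ needed to cover $\mathscr C_b$ has order

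$$b^{(d+1)/2}\,\epsilon^{-(d-1)/2}\qquad\big(b\ge b_0(d),\ \epsilon\le\epsilon_0(d)\big).\tag{1.1}$$

There is no assumption on the sign or pointwise size of the curvature, on the width of necks, or on the distance between sheets of the boundary. For $d\ge4$ and a bounded density, it follows that almost surely, for all large $n$, the error $|P_n(C)-P(C)|$ is at most a constant times $b\,n^{-2/(d+1)}$, simultaneously for all $b\ge1$ and $C\in\mathscr C_b$.

The key step is that, in the absence of mountain passes, a local maximum is global. Applied to two nearly opposite linear functions, this traps a connected piece of the boundary in a thin slab. Section 2 contains definitions and examples. Section 3 proves (1.1) and shows that a bound on the components of sections would not suffice. Section 4 treats empirical measures.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $|\cdot|$ for both volume and Euclidean norm, and cpl for the complement. Unless stated otherwise, the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$.

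A *smooth body* is a compact $d$-dimensional $C^\infty$ submanifold with boundary $C\subset\mathbb B$, not necessarily connected. Its boundary is denoted by $\Sigma$, its outer unit normal by $\nu$, and its second fundamental form by $A$. The principal curvatures are $\kappa_1,\dots,\kappa_{d-1}$.

Let $V$ be a linear subspace of dimension $k\ge1$. By Sard's theorem, the flat $L=V+z$ is transversal to $\Sigma$ for almost every $z\in V^\perp$. For almost every unit vector $\ell\in V$, the function $\ell(x)=\langle\ell,x\rangle$ then has only nondegenerate critical points on $\Sigma\cap L$.

Call a nondegenerate critical point *essential* if its Hessian has at most one positive eigenvalue. These are the local maxima and the mountain passes. They are the points at which, as $t$ decreases, the set $\Sigma\cap L\cap\{\ell\ge t\}$ gains a component, loses one, or gains a loop. When $k=1$, every point of $\Sigma\cap L$ is essential. Let $c(L,\ell)$ be the number of essential points.

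**DEFINITION 2.1**

The *Morse number* of a smooth body is $M(C)=M_1+\dots+M_d$, where

$$M_k=\int dV\int_{V^\perp}dz\int c(V+z,\ell)\,d\ell .$$

Here $dV$ and $d\ell$ are the invariant probability measures on the $k$-dimensional subspaces and on the unit sphere of $V$, and $dz$ is Lebesgue measure (a unit mass if $k=d$).

The link with curvature is classical integral geometry [6,16].

**PROPOSITION 2.2**

For every smooth body,

$$\int_\Sigma(1+\|A\|)\ \lesssim\ M(C)\ \lesssim\ \int_\Sigma\prod_{i}(1+|\kappa_i|).$$

*Proof*

Let $\nu_V$ be the projection of $\nu$ on $V$. The projection of $\Sigma$ on $V^\perp$ has Jacobian $|\nu_V|$, so for $f\ge0$,

$$\int_{V^\perp}dz\int_{\Sigma\cap(V+z)}f=\int_\Sigma f\,|\nu_V|.\tag{2.1}$$

In particular, $M_1$ is a constant multiple of the area of $\Sigma$.

Let $k\ge2$. The second fundamental form of a section is $A_V/|\nu_V|$, where $A_V$ is the restriction of $A$ to $V\cap\nu^\perp$. By the area formula for the Gauss map, the mean number of all critical points on the section is a constant times the integral of $|\det A_V|\,|\nu_V|^{1-k}$. Hence

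$$M_k\le \text{const}\cdot\int_\Sigma\int|\det A_V|\,|\nu_V|^{2-k}\,dV .$$

Since $|\det A_V|\le\prod_i(1+|\kappa_i|)$ and $\int|\nu_V|^{2-k}dV<\infty$, the upper bound follows. When $k=2$, all critical points are essential and equality holds. The line $V\cap\nu^\perp$ is then uniformly distributed in $\nu^\perp$, so $M_2\asymp\int_\Sigma\|A\|$. □

Let $\mathscr F$ be the space of closed subsets of $\mathbb R^d$ with the topology of set convergence. It is compact and metrizable. Following [19], we keep track of a set and of its complement together.

**DEFINITION 2.3**

For $b\ge1$, let $\mathscr P_b$ be the closure in $\mathscr F\times\mathscr F$ of the pairs $(C,\operatorname{cpl}\operatorname{int}C)$, where $C$ is a smooth body with $M(C)\le b$. The class $\mathscr C_b$ consists of the Borel sets $C$ such that $\operatorname{cpl}G\subset C\subset F$ for some $(F,G)\in\mathscr P_b$.

Note that $\mathscr P_b$ is compact and that $F\cup G=\mathbb R^d$ for each of its pairs. Here are some members of $\mathscr C_b$.

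(a) Convex Borel subsets of $\mathbb B$, with $b=b(d)$. They are limits of smooth convex bodies, for which $c(L,\ell)\le2$.

(b) Smooth bodies with $\int_\Sigma\prod_i(1+|\kappa_i|)\le\beta$, with $b=O(1+\beta)$. This covers any class on which $\int_\Sigma(1+\|A\|^{d-1})$ is bounded.

(c) Compact subsets of $\operatorname{int}\mathbb B$ with reach at least $\rho$, with $b=b(d,\rho)$. Their close parallel sets have $C^{1,1}$ boundaries with curvatures bounded below. Steiner's formula [11] then bounds the integral in (b), and these boundaries can be mollified.

(d) Sets $\{p\le0\}\subset\operatorname{int}\mathbb B$, where $p$ is a polynomial of degree at most $s$, with $b=b(d,s)$. Apply Bézout's theorem to $\mathbb B\cap\{p\le t\}$ for regular values $t\downarrow0$.

A *bracket* is a pair of sets $B^-\subset B^+$ with $B^-$ open and $B^+$ closed. Its volume is $|B^+\setminus B^-|$, and it covers $C$ if $B^-\subset C\subset B^+$. Let $H(b,\epsilon)$ be the logarithm of the least number of brackets of volume at most $\epsilon$ that cover $\mathscr C_b$.

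## 3. Flatness of boundaries and bracketing entropy

Fix $b\ge1$ and $0<r\le d^{-1/2}$, and put

$$N=b\,r^{1-d}.$$

Let $C$ be a smooth body with $M(C)\le b$. A *grid* is the image under a rigid motion of the standard tiling by closed cubes of side $r$. Its *flats* are the affine hulls of the faces of its cubes.

**PROPOSITION 3.1**

There is a grid whose corners avoid $\Sigma$, whose flats are transversal to $\Sigma$, and whose flats $L$ satisfy

$$\sum_{\dim L=k}\int c(L,\ell)\,d\ell\lesssim N r^{k-1}\qquad(1\le k\le d),\tag{3.1}$$

$$\sum_{\dim L=2}\int_{\Sigma\cap L}(1+\|A\|)\,ds\lesssim Nr.\tag{3.2}$$

*Proof*

Rotate and shift the standard grid uniformly at random. Transversality and avoidance hold almost surely. The sum in (3.1) has expectation $\binom dk r^{k-d}M_k$. By (2.1) and proposition 2.2, the sum in (3.2) has expectation $O(b\,r^{2-d})$. Apply Markov's inequality to these $d+1$ sums. □

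Fix such a grid. A *piece* is a connected component $Z$ of $\Sigma\cap Q$, where $Q$ is a grid cube, regarded as part of the data of $Z$. Its *vertices* are its finitely many points on the edges of $Q$.

By transversality, $Z$ is a compact manifold with corners. Near a point in the relative interior $\operatorname{ri}\Phi$ of a $k$-dimensional face $\Phi$, it has coordinates

$$(y,s)\in\mathbb R^{k-1}\times\mathbb R_+^{d-k},\tag{3.3}$$

where the $s_i$ are the distances to the facets containing $\Phi$.

Call $\ell\in\mathbb R^d$ *generic* if, for every face $\Phi$ of $Q$ of dimension at least 2, its critical points on $\Sigma\cap\operatorname{aff}\Phi$ are nondegenerate and avoid the relative boundary of $\Phi$. Almost every $\ell$ is generic. The first condition follows from Sard's theorem. The second holds because the Gauss map of $\Sigma\cap\operatorname{aff}\Phi$ sends lower-dimensional submanifolds to null sets.

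Call $\ell$ *quiet* for $Z$ if it is generic and has no essential point on $Z\cap\operatorname{ri}\Phi$ for any face $\Phi$ of dimension at least 2, including $Q$ itself.

The next argument is a mountain pass argument, of the kind associated with the two-piece property [1].

**PROPOSITION 3.2**

If $\ell$ is quiet for $Z$, every local maximizer of $\ell$ on $Z$ is a vertex and is a global maximizer.

*Proof*

We first show that each $x\in Z$ satisfies one of the following:

(i) $x$ is a vertex and a strict local maximizer;

(ii) $x$ lies in the closure of $Z\cap\{\ell>\ell(x)\}$, and all points of this set near $x$ belong to a single one of its components.

Use the coordinates (3.3), centered at $x$. Suppose that $\ell$ has positive derivative in some direction $\xi$ of the coordinate cone. For small $\delta>0$, the point $\delta\xi$ has a convex relative neighborhood on which $\ell>\ell(x)$. Every point close enough to $x$ is carried into this neighborhood by moving along $\xi$, and $\ell$ increases on the way. This gives (ii).

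Otherwise $\partial_y\ell=0$ and $\partial_{s_i}\ell\le0$ at $x$. The inequalities are strict because $\ell$ is generic. If $k=1$, we obtain (i). If $k\ge2$, shrinking $s$ to $0$ increases $\ell$ near $x$, so it suffices to consider points of $Z\cap\Phi$. There the Hessian has at least two positive eigenvalues. By the Morse lemma, $\{\ell>\ell(x)\}$ meets a small Morse chart in a connected set whose closure contains $x$. Again (ii) holds.

Thus every local maximizer $v$ satisfies (i). Suppose that $\ell(v')>\ell(v)$ for some $v'\in Z$. Let $t$ be the largest level for which $v$ and $v'$ lie in one component $Y$ of $Z\cap\{\ell\ge t\}$. It exists because a decreasing intersection of compact connected sets is connected. By (i), $t<\ell(v)$.

Let $W$ be the component of $Z\cap\{\ell>t\}$ containing $v$, and let $W'$ be the union of the other components. Both are open in $Z$. Since $W$ is path connected, the maximality of $t$ gives $v'\in W'$.

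A point of $Y$ at level $t$ cannot satisfy (i), for it would be isolated in $Y$. By (ii), it lies in exactly one of $\operatorname{cl}W$ and $\operatorname{cl}W'$. The same is true of the points of $Y$ above level $t$. These two closed sets therefore disconnect $Y$, a contradiction. □

For a face $\Phi$ of $Q$ of dimension at least 2, let $\tau_\Phi(Z)$ be the normalized measure of the unit vectors parallel to $\Phi$ that have an essential point on $Z\cap\operatorname{ri}\Phi$. Put

$$\alpha(Z)=\max_\Phi\ \tau_\Phi(Z)^{1/(\dim\Phi-1)}.$$

As in Aleksandrov's maximum principle [12, section 9.1], a measure of slopes will control a height. Here, however, $Z$ is not assumed to be a graph.

**PROPOSITION 3.3**

There is $\alpha_0=\alpha_0(d)>0$ such that every piece with $\alpha(Z)\le\alpha_0$ has a vertex $v$ with

$$|\langle\nu(v),x-v\rangle|\lesssim\alpha(Z)\,r\qquad\text{for all }x\in Z.$$

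*Proof*

Write $\alpha=\alpha(Z)$. Consider a ball of radius $\delta>0$, with $\alpha\le\delta\le1$ and with center in $2\mathbb B$. Its projection on the direction space of a $k$-dimensional face $\Phi$ lies in a spherical shell of width at most $2\delta$ and outer radius at most 3. In that shell, the vectors whose direction is counted by $\tau_\Phi$ have $k$-volume $O(\tau_\Phi\delta)$. The vectors of the ball that project onto them thus make up a fraction

$$O(\tau_\Phi\delta^{1-k})=O\big((\alpha/\delta)^{k-1}\big)$$

of it. Summing over the faces, we find $K_1=K_1(d)\ge1$ such that

$$\text{the fraction of the ball that is not quiet is at most }K_1\alpha/\delta.\tag{3.4}$$

If $\alpha\le1/(2K_1)$, at least half of $\mathbb B$ is quiet. By proposition 3.2, a quiet $\ell$ attains its maximum over $Z$ at a vertex. Since $\ell$ is linear, this can be taken to be the first or the last vertex of $Z$ on some edge of $Q$. There are at most $d2^d$ such vertices.

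Hence, for one vertex $v$, the convex set of those $\ell\in\mathbb B$ that are maximized over $Z$ at $v$ has volume $\gtrsim1$. It therefore contains a ball $B(e,a)$ with $|e|\le1$ and $a=a(d)\in(0,1]$. Set $\alpha_0=a/(2K_1)$.

Let $T$ be the tangent cone of $Z$ at $v$, and let $T^\circ$ be its polar cone. Then $B(e,a)\subset T^\circ$. Moreover, $T^\circ$ contains the line $\mathbb R\nu(v)$, because $T\subset\nu(v)^\perp$. Consequently

$$B(\pm\nu(v)+te,\ ta)\subset T^\circ\qquad(t>0).$$

Take $K_1\alpha/a<t\le1$. By (3.4), the interiors of these two balls contain quiet vectors $\ell^+$ and $\ell^-$. Both are interior to $T^\circ$, so both have a local maximum on $Z$ at $v$. By proposition 3.2, these maxima are global. For $x\in Z$, it follows that

$$\pm\langle\nu(v),x-v\rangle\le\langle\pm\nu(v)-\ell^\pm,x-v\rangle\le2t\sqrt d\,r .$$

Let $t$ decrease to $K_1\alpha/a$. □

Call a piece *good* if $\alpha(Z)\le\alpha_0$, and call a cube *bad* if one of its pieces is not good. A point belongs to at most $2^d$ pieces, so (3.1) gives

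$$\sum_Z\ \sum_{\dim\Phi=k}\tau_\Phi(Z)\lesssim Nr^{k-1}\qquad(2\le k\le d).$$

In particular, there are $O(Nr)$ bad cubes. Every good piece has a vertex, so by (3.1) with $k=1$ there are $O(N)$ good pieces. The inequality $u\le1+u^{k-1}$ gives $\alpha(Z)/r\le1+\sum_\Phi\tau_\Phi(Z)\,r^{1-\dim\Phi}$. Therefore

$$\sum_{Z\text{ good}}\big(1+\alpha(Z)/r\big)\lesssim N.\tag{3.5}$$

Outside the bad cubes, $\Sigma$ is thus covered by $O(N)$ slabs of mean thickness $O(r^2)$. Describing each slab separately would cost a factor $\log(1/r)$ in the entropy. We avoid this by listing the slabs along curves. Dudley [9] already discretized position and normal together in the convex case.

**PROPOSITION 3.4**

Use coordinates in which the grid is the standard one and $C\subset2\mathbb B$. There is a closed set $U\supset\Sigma$ whose closed $r^2$-neighborhood $U^+$ has volume $O(br^2)$. It can be chosen so that, as $C$ varies, the pair $(U,\,C\setminus U)$ takes at most $e^{O(N)}$ values.

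*Proof*

*Step 1: listing tangent planes.* The two-dimensional grid flats cut $\Sigma$ in closed curves, and every vertex lies on one of them. By (3.1) with $k=2$, there are $O(Nr)$ curves. Measure length along them by $(1+\|A\|)\,ds$. By (3.2), their total length is $O(Nr)$.

Mark successive points on each curve, at most $r$ apart in this length, so that every point of the curve is within $r$ of a marked point. This requires $O(N)$ marked points $x_i$ in all.

If $x$ and $x'$ are within $r$ of each other along a curve, then

$$|x-x'|\le r,\qquad|\nu(x)-\nu(x')|\le r,\qquad|\langle\nu(x),x'-x\rangle|\le r^2.\tag{3.6}$$

For the last inequality, integrate $\langle\nu(x),\dot\gamma\rangle=\langle\nu(x)-\nu(\gamma),\dot\gamma\rangle$ along the arc $\gamma$ from $x$ to $x'$.

Let $p_i$ and $u_i$ be points of $r\mathbb Z^d$ nearest to $x_i$ and $\nu(x_i)$, respectively. Let $h_i$ be a point of $r^2\mathbb Z$ nearest to $\langle u_i,x_i-p_i\rangle$. Then $|u_i|\ge1/2$, and the affine function $a_i(y)=\langle u_i,y-p_i\rangle-h_i$ satisfies

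$$|a_i(y)-\langle\nu(x_i),y-x_i\rangle|\le r^2+\sqrt d\,r\,|y-x_i|.\tag{3.7}$$

For consecutive marked points on a curve, (3.6) and (3.7) give

$$|p_{i+1}-p_i|+|u_{i+1}-u_i|\lesssim r,$$

$$|h_{i+1}+a_i(p_{i+1})|=|a_i(p_{i+1})-a_{i+1}(p_{i+1})|\lesssim r^2 .$$

So each triple $(p_i,u_i,h_i)$ leaves only $O(1)$ possibilities for the next. The first triple on a curve has $O(r^{-2d-1})$ possible values. The length of the list and the places where new curves begin can be chosen in $e^{O(N)}$ ways. The number of possible lists is therefore at most

$$\exp O\big(N+Nr\log(2/r)\big)=e^{O(N)}.$$

*Step 2: the cover.* For a good piece $Z\subset Q$, take the vertex $v$ of proposition 3.3 and a marked point $x_{i(Z)}$ within $r$ of $v$ along a curve. Then $Q\subset B(p_{i(Z)},K_2r)$ for some $K_2=K_2(d)$. By proposition 3.3, (3.6) and (3.7),

$$|a_{i(Z)}|\lesssim\big(1+\alpha(Z)/r\big)\,r^2\quad\text{on }Z.$$

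Let $w_i$ be the least positive integer such that the closed set

$$R_i=\{y:\ |y-p_i|\le K_2r,\ |a_i(y)|\le w_ir^2\}$$

contains all good pieces with $i(Z)=i$. By (3.5), $\sum_iw_i\lesssim N$, so there are $e^{O(N)}$ possible sequences $(w_i)$. The $O(Nr)$ bad cubes are chosen among $O(r^{-d})$ cubes, which again gives $e^{O(N)}$ possibilities.

Let $U$ be the union of the $R_i$ and the bad cubes. Then $U\supset\Sigma$, and

$$|U^+|\lesssim r^{d+1}\sum_iw_i+Nr\cdot r^d\lesssim br^2.$$

*Step 3: inside and outside.* Fix all the data chosen so far. Call a cube *active* if it is bad or lies in one of the balls $B(p_i,K_2r)$. There are $O(N)$ active cubes, and $O(N)$ pairs $(Q,i)$ with $Q\subset B(p_i,K_2r)$.

Inactive cubes do not meet $\Sigma$. In each row of cubes parallel to the first axis, the indicator $I_C$ is thus constant on every maximal run of inactive cubes. It vanishes on the unbounded runs. Each bounded run is followed by an active cube, so there are $O(N)$ bounded runs. This leaves $e^{O(N)}$ possibilities for $C$ on the inactive cubes.

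Now let $Q$ be active but not bad, and let $y,y'\in\operatorname{int}Q\setminus U$. For a piece $Z$ of $Q$, let $\iota_Z(y,y')$ be the parity of the number of crossings of $Z$ by a transversal path from $y$ to $y'$ in $\operatorname{int}Q$. It does not depend on the path, because $Z\cap\operatorname{int}Q$ is a properly embedded hypersurface of a convex open set. Modulo 2,

$$I_C(y)+I_C(y')=\sum_Z\iota_Z(y,y').$$

If $a_{i(Z)}$ has the same sign at $y$ and $y'$, the segment between them misses $R_{i(Z)}$, so $\iota_Z(y,y')=0$. Since $\iota_Z$ is additive along paths, it also takes a single value on the pairs with opposite signs. Hence, on $\operatorname{int}Q\setminus U$,

$$I_C=\eta_Q+\sum_{i:\ Q\subset B(p_i,K_2r)}\eta_{Q,i}\,I_{\{a_i>0\}}\pmod2,$$

with coefficients in $\{0,1\}$. Both sides are locally constant on $Q\setminus U$, so the identity extends to that set. There are $O(N)$ coefficients in all, which completes the count. □

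The lower bounds use the classical cap construction [9,20], repeated on nested spheres.

**PROPOSITION 3.5**

There is $b_0=b_0(d)\ge1$ with the following property. If $b\ge b_0$ and $0<h\le1/(16b)$, there are a set $C_*$ and disjoint subsets $\Gamma_1,\dots,\Gamma_S$ of $C_*$ such that

$$S\asymp b\,h^{-(d-1)/2},\qquad|\Gamma_i|\asymp h^{(d+1)/2},$$

and $C_*\setminus\bigcup_{i\in I}\Gamma_i$ belongs to $\mathscr C_b$ for every $I\subset\{1,\dots,S\}$.

*Proof*

The Morse number is additive over the components of the boundary. Choose $b_0\ge1$ so that every smooth convex hypersurface in $\mathbb B$ contributes at most $b_0/2$. Put $J=\lfloor b/b_0\rfloor$ and $\rho_j=\frac12+\frac j{4J}$. Let $C_*$ be the union of the disjoint shells

$$\rho_j-\tfrac1{8J}\le|x|\le\rho_j,\qquad1\le j\le J.$$

In each ball $\rho_j\mathbb B$, choose $\asymp h^{-(d-1)/2}$ disjoint caps $\{x\in\rho_j\mathbb B:\langle x,u\rangle>\rho_j-h\}$, with $|u|=1$. They lie in the $j$th shell. Removing any of the caps leaves a set bounded by $2J$ disjoint convex hypersurfaces. Approximating these by smooth convex hypersurfaces shows that the set belongs to $\mathscr C_b$. □

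**THEOREM 3.6**

For $d\ge2$, $b\ge1$ and $0<\epsilon\le1$,

$$H(b,\epsilon)\lesssim b^{(d+1)/2}\epsilon^{-(d-1)/2}.$$

The reverse inequality holds for $b\ge b_0(d)$ and $\epsilon\le\epsilon_0(d)$.

*Proof*

Let $C$ be a smooth body with $M(C)\le b$. Let $g$ be a rigid motion, with $|g(0)|\le1$, that takes the grid of proposition 3.1 to the standard grid. Put $C_0=gC$, and take $U$ from proposition 3.4.

There is a fixed family of $(2/r)^{O(1)}\le e^{O(N)}$ rigid motions that always contains some $g'$ with $|gx-g'x|\le r^2$ on $\mathbb B$. If $x\in\mathbb B$ and $g'x\notin U^+$, the segment from $gx$ to $g'x$ misses the boundary of $C_0$. Hence $C$ is covered by the bracket

$$B^-=\{x\in\operatorname{int}\mathbb B:\ g'x\in C_0\setminus U^+\},\qquad B^+=\{x\in\mathbb B:\ g'x\in C_0\cup U^+\}.$$

It has volume $O(br^2)$ and is determined by $g'$, $U$ and $C_0\setminus U$. So $e^{O(N)}$ brackets cover all these smooth bodies.

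A pair $(F,G)\in\mathscr P_b$ is the limit of a sequence of pairs coming from smooth bodies. Along a subsequence, these bodies share one bracket. Since $B^-$ is open and $B^+$ is closed,

$$B^-\subset\operatorname{cpl}G\subset F\subset B^+.\tag{3.8}$$

The same brackets therefore cover $\mathscr C_b$. Taking for $r$ a small constant multiple of $\sqrt{\epsilon/b}$ gives the upper bound.

For the lower bound, use proposition 3.5. By the Varshamov–Gilbert bound, there is a family of sets $I$, the logarithm of whose size is $\gtrsim S$, any two of which differ in at least $S/4$ places. The corresponding members of $\mathscr C_b$ have symmetric differences of volume $\gtrsim bh$. If $h$ is a large constant multiple of $\epsilon/b$, no bracket of volume $\epsilon$ covers two of them. This choice of $h$ is allowed when $\epsilon\le\epsilon_0(d)$. □

Convex sets are those with connected line sections. One might therefore hope to obtain the convex exponent from a bound on the number of components of sections. This fails in the plane, even when the bound holds for every line.

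**PROPOSITION 3.7**

For every $\theta<1$ there is a uniformly bounded class of simple polygons whose line sections have a bounded number of components, and whose bracketing entropy is at least $\epsilon^{-\theta}$ for all small $\epsilon$.

*Proof*

Fix an integer $q\ge3$. Start from $f=0$, and call $[0,1]$ live of level 0. To *split* a live interval of level $k$, divide it into $q$ equal parts. Add to $f$ the tent with slope 1 on the first $q-1$ parts and slope $1-q$ on the last. The first $q-1$ parts become live of level $k+1$.

Consider the polygons $\{0\le x\le1,\ -1\le t\le f(x)\}$ obtained by splitting finitely many live intervals, each at most once. Let $f_k$ be the result of the splits of level less than $k$. Then $0\le f-f_k\le q^{-k}$, and the slopes of $f_k$ are at most $k$. On a $q$-adic interval of level $k$, either $f$ is affine or all its slopes are at least $k+1-q$.

Given a line $t=sx+s'$, put $k=\max(0,\lfloor s\rfloor-1)$. The solutions of $f(x)=sx+s'$ lie in an interval of length $q^{-k}$. This is trivial if $k=0$, and otherwise holds because $f_k(x)-sx$ has slopes at most $-1$. That interval meets at most $q^{q+1}+2$ of the $q$-adic intervals of level $k+q+1$. On each of them $f(x)-sx$ is monotone, since $k+2>s$. Thus the number of components of the section is bounded in terms of $q$. Vertical sections are connected.

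Now split all live intervals of level less than $j$. The $(q-1)^j$ tents of level $j$ have disjoint supports, have area at least $q^{-2j}/3$, and can be added independently. As in the preceding proof, the entropy is $\gtrsim(q-1)^j$ when $\epsilon$ is a small multiple of $((q-1)/q^2)^j$. The resulting exponent is $\log(q-1)/\log(q^2/(q-1))$, which tends to 1 as $q\to\infty$. □

## 4. Glivenko–Cantelli type results with rates

We begin with the qualitative statement, which is of the type proved in [18,19].

**PROPOSITION 4.1**

Let $P$ have a density, and let $b\ge1$. Probability measures that converge narrowly to $P$ converge to it uniformly on $\mathscr C_b$. Moreover, $D_n(\mathscr C_b)$ is measurable and tends to 0 almost surely.

*Proof*

By theorem 3.6, finitely many brackets of arbitrarily small $P$-measure cover $\mathscr C_b$. The portmanteau theorem, applied to the open sets $B^-$ and the closed sets $B^+$, gives the first assertion. It applies almost surely to $P_n$ [19, theorem 4.2].

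By (3.8), $P(F\cap G)=0$ for $(F,G)\in\mathscr P_b$. The upper semicontinuous functions $P(F)$ and $P(G)$ thus add up to 1, so both are continuous on $\mathscr P_b$. Also,

$$D_n(\mathscr C_b)=\max_{(F,G)\in\mathscr P_b}\max\{P_n(F)-P(F),\ P_n(G)-P(G)\}.$$

This is the maximum over a compact set of a jointly upper semicontinuous function. It is therefore upper semicontinuous in the sample. □

In the rest of this section, $P$ has a density bounded by $\Lambda\ge1$, and the constants in upper bounds may also depend on $\Lambda$.

**THEOREM 4.2**

For $b\ge1$ and $n\ge2$,

$$\mathbb E\,D_n(\mathscr C_b)\lesssim\begin{cases}\min(1,\ b^{3/4}n^{-1/2}),&d=2,\\ \min(1,\ b\,n^{-1/2}\log n),&d=3,\\ \min(1,\ b\,n^{-2/(d+1)}),&d\ge4.\end{cases}$$

If $P$ is uniform on $\mathbb B$ and $b\ge b_0(d)$, the reverse inequalities hold, with the factor $\log n$ omitted when $d=3$. When $d=2$, the class $\mathscr C_b$ is $P$-Donsker.

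*Proof*

Let $H_P(\delta)$ be the bracketing entropy with volume replaced by $P$-measure. Theorem 3.6 gives

$$1+H_P(\delta)\lesssim b^{(d+1)/2}\delta^{-(d-1)/2}\qquad(0<\delta\le1).\tag{4.1}$$

We use the chaining inequality of [15, lemma 1]: if $0<\epsilon<1$ and $H_P(\epsilon)\le n\epsilon/3$, then

$$\mathbb E\,D_n\lesssim\epsilon+n^{-1/2}\int_\epsilon^1\sqrt{(1+H_P(\delta))/\delta}\ d\delta .$$

Take for $\epsilon$ a large constant multiple of $b\,n^{-2/(d+1)}$. If $\epsilon\ge1$, the upper bounds are trivial. Otherwise the inequality applies, and the integrand is $O(b^{(d+1)/4}\delta^{-(d+1)/4})$. Integration gives the three upper bounds.

When $d=2$, (4.1) gives $\int_0^1\sqrt{H_P(\delta^2)}\,d\delta<\infty$. This is Dudley's sufficient condition for the Donsker property [10].

For the lower bounds, use proposition 3.5 and put $q_i=P(\Gamma_i)\le1/2$. Compare the set obtained by removing the caps with $P_n(\Gamma_i)>q_i$ to the set obtained by removing the other caps. This gives

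$$2D_n(\mathscr C_b)\ge\sum_i|P_n(\Gamma_i)-q_i|.$$

The mean absolute deviation of a binomial variable satisfies $\mathbb E|P_n(\Gamma_i)-q_i|\gtrsim\min(q_i,\sqrt{q_i/n})$. Take $h=1/(16b)$ when $d=2$, and $h=\min(1/(16b),\,n^{-2/(d+1)})$ when $d\ge3$. □

For $d\ge4$ the bound is linear in $b$, which allows all the classes to be treated at once. For a Borel set $C$, put $\overline M(C)=\inf\{b\ge1:C\in\mathscr C_b\}$, with $\inf\emptyset=\infty$.

**THEOREM 4.3**

Let $d\ge4$. There is $K=K(d,\Lambda)$ such that, for $n\ge2$, with probability at least $1-2\exp(-2n^{(d-3)/(d+1)})$,

$$|P_n(C)-P(C)|\le K\,\overline M(C)\,n^{-2/(d+1)}\qquad\text{for all Borel sets }C\subset\mathbb B.$$

Almost surely, this holds for all large $n$.

*Proof*

Changing one observation changes $D_n$ by at most $1/n$. By the bounded difference inequality [17], $D_n$ exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$. Apply this to $\mathscr C_{2^j}$ with $t=2^jn^{-2/(d+1)}$, use theorem 4.2, and sum over $j\ge1$. A set with $2^{j-1}\le\overline M(C)<2^j$ belongs to $\mathscr C_{2^j}$, which gives the inequality. The last assertion follows from the Borel–Cantelli lemma. □

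For the problem of recovering a set from labeled observations, the result is sharp in every dimension, including $d=3$.

**THEOREM 4.4**

Let $d\ge2$, $b\ge1$ and $C\in\mathscr C_b$, and suppose that the pairs $(X_i,I_C(X_i))$, $i\le n$, are observed. Every measurable estimator $\widehat C\in\mathscr C_b$ that reproduces the observed labels satisfies

$$\mathbb E\,P(\widehat C\,\triangle\,C)\lesssim\min(1,\ b\,n^{-2/(d+1)}).$$

If $P$ is uniform on $\mathbb B$ and $b\ge b_0(d)$, no estimator has a worst-case risk over $\mathscr C_b$ of smaller order.

*Proof*

We may assume that $\epsilon=b\,n^{-2/(d+1)}\le1$. By (4.1), $e^{O(n\epsilon)}$ brackets of $P$-measure at most $\epsilon$ cover $\mathscr C_b$. To each of them attach the set $E=(B^-\setminus C)\cup(C\setminus B^+)$.

If the bracket covers $\widehat C$, then $E$ contains no observation, and $P(\widehat C\triangle C)\le P(E)+\epsilon$. A union bound shows that $P(\widehat C\triangle C)>\epsilon+t$ with probability at most $e^{O(n\epsilon)-nt}$. Integrating in $t$ gives the upper bound.

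For the lower bound, use proposition 3.5 with $h=\min(1/(16b),\,n^{-2/(d+1)})$, and choose $I$ uniformly at random. If $\Gamma_i$ contains no observation, the event $i\in I$ still has conditional probability $1/2$ given the data. With $q_i=P(\Gamma_i)$, the mean risk of any estimator is thus at least

$$\tfrac12\sum_iq_i(1-q_i)^n\gtrsim bh.\qquad\square$$

The sections of different dimensions play different parts in these results. Lines bound the number of flat pieces, and planes bound the cost of passing from one piece to the next. The sections of dimension two and higher, taken together, keep every point of a piece close to a tangent plane. The term $M_d$ cannot be omitted even for uniform convergence: a union of tiny balls around the observations in $\operatorname{int}\mathbb B$ makes $M_1,\dots,M_{d-1}$ as small as one likes.

Two questions remain open here. The exact power of the logarithm in theorem 4.2 is not determined when $d=3$. Also, nonsmooth sets enter only through approximation, and we do not know whether an intrinsic count of their critical points would suffice.
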